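\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumM}{M\hspace{-2pt}}
\newtheorem{assumA}{A\hspace{-2pt}}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\ttheta}{\tilde\theta}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\TV}{\mathrm{TV}}

\title{On the Mixing Required by TD Learning: A Lower Bound on Every Markov Chain and Moment Bounds without Exponential Stability}
\author{Claude}
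\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Moment bounds for temporal difference (TD) learning on a general state space are usually derived from the exponential stability of a random matrix product, and so they assume at least geometric ergodicity. We determine how far this assumption can be weakened. Let $\tmix(x)$ be the mixing time of the chain started at $x$, let $\pi$ be its stationary law, and let $p\ge2$. On \emph{every} ergodic chain with $\pi(\tmix^{p/2})=\infty$, we construct a bounded scalar feature for which TD learning with a constant reward has a diverging $p$-th moment, however small the constant step size. On every other ergodic chain, the $\mathrm L_p$ error is of the order of the square root of the step size for all bounded features and rewards, although exponential stability may fail. We also obtain the exact threshold for unbounded rewards and the exact worst-case rate below the threshold under polynomial mixing. For the first-order expansion of the error, the critical exponent is $p$ instead of $p/2$.
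\end{abstract}

\section{Introduction}
Temporal difference (TD) learning with linear function approximation follows one trajectory $(X_k)$ of a Markov chain and updates a vector $\theta_n\in\rset^d$ by
\begin{equation}\label{eq:td}
\theta_{n+1}=\theta_n+\alpha_{n+1}\varphi_n\{\R(X_n)+\gamma\psi(X_{n+1})^\top\theta_n-\psi(X_n)^\top\theta_n\},\qquad
\varphi_n=\sum_{s=0}^{\tau-1}(\lambda\gamma)^s\psi(X_{n-s}).
\end{equation}
Here $\psi$ is the feature map, $\R$ the reward, $\gamma\in[0,1)$ the discount factor, and $\varphi_n$ the eligibility trace with parameter $\lambda\in[0,1]$, truncated at length $\tau\ge1$. The choice $\tau=1$ gives TD(0), and $\gamma=0$ gives the least mean squares (LMS) filter. With $Z_n=(X_{n-\tau},\dots,X_n)$, \eqref{eq:td} is the linear stochastic approximation (LSA) scheme $\theta_n=\theta_{n-1}+\alpha_n\{\bar b(Z_n)-\bar A(Z_n)\theta_{n-1}\}$, where
\[
\bar A(Z_n)=\varphi_{n-1}\{\psi(X_{n-1})-\gamma\psi(X_n)\}^\top,\qquad \bar b(Z_n)=\varphi_{n-1}\R(X_{n-1}).
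\]

The algorithm is due to \citet{sutton}, and its almost sure convergence to \citet{tvr}. Finite-time bounds with Markovian noise were obtained by \citet{bhandari} and \citet{srikant}, and refined by \citet{mou}, \citet{durmus22}, \citet{samsonov} and \citet{lee}. These bounds involve a mixing time that is uniform over the starting point. \citet{source} removed this uniformity. Under a super-Lyapunov drift condition, they proved an $\mathrm L_p$ error bound of order $\sqrt{\alpha_n}$ for LSA and for \eqref{eq:td}. They also proved a first-order expansion, whose remainder is $\mathcal O(\alpha\sqrt{\log(1/\alpha)})$ for a constant step size $\alpha$.

To describe their method, let $A$ and $b$ be the stationary means of $\bar A$ and $\bar b$. Put $\theta^\star=A^{-1}b$ and $\bar\varepsilon=\bar b-\bar A\theta^\star$. For $m\le n$, the error $\ttheta_n=\theta_n-\theta^\star$ satisfies
\begin{equation}\label{eq:dec}
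\ttheta_n=\Gamma_{m+1:n}\ttheta_m+w_{m+1:n},\quad
\Gamma_{m+1:n}=\prod_{k=m+1}^n\{\Id-\alpha_k\bar A(Z_k)\},\quad
w_{m+1:n}=\sum_{k=m+1}^n\alpha_k\Gamma_{k+1:n}\bar\varepsilon(Z_k).
\end{equation}
Their bounds follow from \emph{exponential stability}, that is, from the exponential decay of the moments of $\Gamma_{m+1:n}$. Their Example~1 shows that, for general LSA with bounded matrices, even the first moment of the product can be unbounded when the chain is not geometrically ergodic. That example is not a TD recursion. It leaves open whether the error bounds for TD learning need geometric ergodicity and, if not, what they do need. We answer this question for each chain separately.

\paragraph{Contributions and Organization} Let $\tmix(x)$ be the mixing time from the state $x$, viewed as a random variable under the stationary law $\pi$. For bounded rewards our results read as follows.
\begin{itemize}
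\item On every ergodic chain with $\pi(\tmix^{p/2})=\infty$, there is a feature $\psi:\X\to(0,1]$ such that $\E|\theta_n|^p\to\infty$ for $\R\equiv1$ and all small constant step sizes (Theorem~\ref{th:main}). Hence any hypothesis on the chain that yields $p$-th moment bounds for TD learning must imply $\pi(\tmix^{p/2})<\infty$.
\item For bounded features, this necessary condition is sufficient. It gives the rate $\sqrt{\alpha_n}$, with a step-size threshold that does not depend on $p$ (Theorem~\ref{th:upper}).
\item When $\pi(\tmix>L)\asymp L^{-\nu}$, we find the exact worst-case rate for $\nu<p/2$ (Theorem~\ref{th:rate}). We also show that the critical exponent for the first-order expansion is $\nu=p$ (Theorem~\ref{th:rem}).
\end{itemize}
Section~\ref{sec:main} states the dichotomy and proves the lower bound. Section~\ref{sec:upper} proves the matching finite-time bound and treats polynomially mixing chains. Technical lemmas and the remaining proofs are in the appendix.

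\paragraph{Notations} We write $\norm{\cdot}$ for the Euclidean and spectral norms, and $\norm{\mu-\mu'}_{\TV}=\sup_{\mathsf B}|\mu(\mathsf B)-\mu'(\mathsf B)|$. In matrix products, later factors stand on the left. The chain has kernel $\Q$ on a space $\X$ with a countably generated $\sigma$-field. It starts at time $1-\tau$, and $\PP_\xi$, $\E_\xi$ refer to the initial law $\xi$. The $\mathrm L_p(\PP_\xi)$ norm is $\norm{\cdot}_{p,\xi}$, and $\norm{\cdot}_p$ is the norm in $\mathrm L_p(\PP_\pi)$ or $\mathrm L_p(\pi)$. The vector $\theta_0$ is deterministic. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes two-sided bounds up to such constants.

\section{Main Results}\label{sec:main}
We assume ergodicity, with no rate.
\begin{assumM}\label{M1}
$\Q$ has an invariant law $\pi$, and $\varrho_k(x)=\norm{\Q^k(x,\cdot)-\pi}_{\TV}\to0$ for every $x\in\X$.
\end{assumM}
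The sequence $\varrho_k(x)$ is non-increasing in $k$. Define
\[
\tmix(x)=\min\{k\ge1:\varrho_k(x)\le1/4\},\qquad \beta(k)=\pi(\varrho_k)\quad(k\ge1),
\]
and put $\beta(k)=1$ for $k\le0$. The $\beta(k)$ are the $\beta$-mixing coefficients of the stationary chain, and they decrease to $0$. Our upper bounds use the following condition on the features.
\begin{assumA}\label{A1}
$\sup_x\norm{\psi(x)}\le1$ and $a=(1-\gamma)\lambda_{\min}(\pi(\psi\psi^\top))>0$.
\end{assumA}
Under A\ref{A1} we have $y^\top Ay\ge a\norm y^2$ (Lemma~\ref{lem:path}), so $\theta^\star$ is well defined. Throughout, the exponents satisfy
\begin{equation}\label{eq:pqr}
2\le p<r\le\infty,\qquad 1/p=1/q+1/r .
\end{equation}
Bounded rewards correspond to $r=\infty$ and $q=p$.

\begin{theorem}\label{th:main}
Assume M\ref{M1} and \eqref{eq:pqr}.
\begin{enumerate}
\item[(a)] Suppose that $\pi(\tmix^{q/2})=\infty$. Then there are a feature $\psi:\X\to(0,1]$ and a reward $\R\in\mathrm L_r(\pi)$, with $\R\equiv1$ if $r=\infty$, such that
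\[
\lim_{n\to\infty}\E_\xi|\theta_n|^p=\infty
\]
for all $\gamma,\lambda,\tau$, every constant step size $\alpha\in(0,(1-\gamma)/2]$, every initial law $\xi$ and every $\theta_0\ge0$.
\item[(b)] Suppose that $\pi(\tmix^{q/2})<\infty$. Then, for all $\gamma,\lambda,\tau$ and every $\psi$ satisfying A\ref{A1}, there are $\alpha_\infty,C>0$ such that
\[
\limsup_{n\to\infty}\norm{\ttheta_n}_p\le C\norm{\R}_r\sqrt{\alpha\norm{\tmix}_{q/2}}
\]
for every $\R\in\mathrm L_r(\pi)$, every $\theta_0$ and every constant step size $\alpha\le\alpha_\infty$.
\end{enumerate}
\end{theorem}

There is thus no intermediate regime. On a given chain, either every instance has error $\mathcal O(\sqrt\alpha)$, or some instance has a diverging moment at every small step size. In particular, the mean square error is bounded for all bounded features and rewards exactly when the mixing time has a finite mean.

\begin{example}
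The chain in Example~1 of \citet{source} lives on $\{1,2,\dots\}$. It moves from $x>1$ to $x-1$, and from $1$ to an independent copy of an integrable variable $Y$ with full support. Here $\pi(x)=\PP(Y\ge x)/\E Y$ and $x-1\le\tmix(x)\le x-1+\tmix(1)$. For general LSA on this chain, their example shows that $Y$ needs an exponential moment. For TD learning with bounded features and rewards, the exact condition is $\E Y^{1+p/2}<\infty$.
\end{example}

\begin{example}
Consider the waiting times of a queue, $X_{k+1}=(X_k+Y_{k+1})^+$, with i.i.d.\ integrable increments of negative mean. The law of large numbers, applied to two copies driven by the same increments, gives M\ref{M1} and $\tmix(x)\asymp1+x$. By \citet{kiefer}, $\pi$ has a moment of order $s$ if and only if $\E(Y_1^+)^{1+s}<\infty$. So the exact condition for a bounded mean square error is $\E(Y_1^+)^2<\infty$.
\end{example}

Earlier examples with diverging moments rely on products that expand. Those of \citet{srikant} and \citet{tight} concern moments whose order is at least a constant times $1/\alpha$. \citet{agrawal} classify tails for finite-state Markovian noise according to whether the random operator can expand. The examples of \citet{source} and \citet{borkar} are built on particular chains and are not TD recursions. In Theorem~\ref{th:main}(a) the chain is arbitrary, and for small $\alpha$ the products are bounded along every path. The mechanism is a stochastic version of the parameter drift that \citet{sethares} found for LMS with decaying deterministic inputs. The work lies in showing that any slowly mixing Markov chain produces such inputs, through a function of its current state, with the right probability. Minimax lower bounds in terms of the uniform mixing time, for least squares on specially constructed chains, are in \citet{nagaraj}.

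On the positive side, slow mixing has been treated for projected algorithms \citep{duchi}, and in high probability for TD(0) \citep{sridhar}. \citet{haque} give mean square bounds under hypotheses on the solution of the Poisson equation. These are sufficient conditions, and we know of no earlier necessary and sufficient one. By Lemma~\ref{lem:trap} below, our condition is equivalent to $\sum_kk^{q/2-1}\beta(k)<\infty$. This is the classical sufficient condition for partial sums to be of order $\sqrt n$ in $\mathrm L_p$ \citep{rio}. Its link with return times is also classical \citep{bolthausen}.

Part (b) assumes bounded features, whereas \citet{source} allow them to grow. In the regime studied here, no growth at all can be allowed.

\begin{proposition}\label{prop:unb}
Assume M\ref{M1} and $\pi(\tmix^s)=\infty$ for some $s\ge1$. Let $g\ge1$ be non-decreasing and unbounded. There is a scalar feature with $1\le\psi\le g(\tmix)$ such that, for $\R\equiv0$ and $\theta_0=1$, we have $\sup_n\E_\pi|\theta_n|^p=\infty$ for every $p>0$ and every constant step size.
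\end{proposition}

\subsection{Proof of Theorem~\ref{th:main}}
Part (b) is the case $\xi=\pi$, $\alpha_n\equiv\alpha$ of Theorem~\ref{th:upper} below. We prove (a). The feature will be a discretized version of $\tmix^{-1/2}$.

\paragraph{Step 1: Slow mixing forces long visits to slow states}
For $L\ge1$, put
\[
\D_L=\{x:\tmix(x)>L\}=\{\varrho_L>1/4\},\qquad u(L)=\PP_\pi(X_0,\dots,X_{L-1}\in\D_L).
\]
Markov's inequality gives
\begin{equation}\label{eq:easy}
u(L)\le\pi(\D_L)\le4\beta(L).
\end{equation}
The next lemma reverses these inequalities on average.

\begin{lemma}\label{lem:trap}
Assume M\ref{M1}. For all $j,L\ge1$,
\begin{equation}\label{eq:trap}
\beta((2j+1)L)\le2^{-j}\beta(L)+4u(L).
\end{equation}
For each $s\ge1$ there is $C_s\ge1$, depending only on $s$, such that for all $n\ge1$,
\begin{equation}\label{eq:sum}
\sum_{k=1}^nk^{s-1}\beta(k)\le C_s\Big\{1+\sum_{L=1}^nL^{s-1}u(L)\Big\}\le2C_s\norm{\tmix\wedge n}_s^s .
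\end{equation}
\end{lemma}
\begin{proof}
Let $f(y)$ be the probability that the first $L$ states of the chain started at $y$, including $y$, lie in $\D_L$. Then $\pi(f)=u(L)$. If one of these states is outside $\D_L$, then more than $L$ steps remain before step $2L$. The strong Markov property at the first such state gives $\varrho_{2L}(y)\le1/4+f(y)$.

Fix $x$ and $k\ge1$, and take the Jordan decomposition $\Q^k(x,\cdot)-\pi=\mu^+-\mu^-$. Both parts have mass $\varrho_k(x)$. Moreover $\mu^+\le\Q^k(x,\cdot)$ and $\mu^-\le\pi$. Since
\[
\Q^{k+2L}(x,\cdot)-\pi=\int(\mu^+-\mu^-)(\mathrm dy)\{\Q^{2L}(y,\cdot)-\pi\},
\]
we get $\varrho_{k+2L}(x)\le\varrho_k(x)/2+\Q^kf(x)+\pi(f)$. Integration gives $\beta(k+2L)\le\beta(k)/2+2u(L)$, and \eqref{eq:trap} follows by iteration from $k=L$.

Choose $j$ so that $M=2j+1$ satisfies $(2M)^s2^{-j}\le1/2$. For $k\ge M$, apply \eqref{eq:trap} with $L=\lfloor k/M\rfloor$. Each $L$ arises from at most $M$ values of $k$, all between $ML$ and $2ML$. Hence
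\[
\sum_{k=1}^nk^{s-1}\beta(k)\le M^s+(2M)^s\sum_{L=1}^nL^{s-1}\{2^{-j}\beta(L)+4u(L)\}.
\]
Moving the terms in $\beta$ to the left proves the first inequality in \eqref{eq:sum}. The second follows from $u(L)\le\pi(\tmix>L)$ and $\tmix\ge1$.
\end{proof}

\paragraph{Step 2: The iterate drifts during a long visit}
Take integers $1\le L_1<L_2<\cdots$, and reals $1\le\ell_1\le\ell_2\le\cdots$ and $R_j\ge0$. Define
\begin{equation}\label{eq:feature}
\psi=\ell_j^{-1/2},\quad\R=R_j\quad\text{on }\D_{L_j}\setminus\D_{L_{j+1}},\qquad\psi=\R=1\quad\text{outside }\D_{L_1}.
\end{equation}
For $n\ge L_j$, let $\mathcal E_j(n)$ be the event that $X_{n-L_j},\dots,X_{n-1}$ all lie in $\D_{L_j}$ and that at least half of them lie outside $\D_{L_{j+1}}$. Markov's inequality for the number of visits to $\D_{L_{j+1}}$ gives
\begin{equation}\label{eq:event}
\PP_\pi(\mathcal E_j(n))\ge u(L_j)-2\pi(\D_{L_{j+1}}).
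\end{equation}

\begin{lemma}\label{lem:drift}
Let $\psi,\R$ be given by \eqref{eq:feature}. Let $\theta_0\ge0$, and let the step sizes be non-increasing with $\alpha_1\le(1-\gamma)/2$. Then all iterates are non-negative. On $\mathcal E_j(n)$, for $n-L_j/4\le m\le n$,
\[
\theta_m\ge\frac{\alpha_nR_jL_j}{4\sqrt{\ell_j}}\exp\Big(-\frac{1+2\alpha_{n-L_j+1}L_j/\ell_j}{1-\gamma}\Big).
\]
\end{lemma}
\begin{proof}
Write $\psi_k=\psi(X_k)$. We have $0<\psi_k\le\varphi_k\le1/(1-\gamma)$, so $\alpha_{k+1}\varphi_k\psi_k\le1/2$. Use $1-x\ge\mathrm e^{-2x}$ on $[0,1/2]$, and drop the term $\gamma\psi_{k+1}\theta_k$ in \eqref{eq:td}. By induction, $\theta_k\ge0$ and
\[
\theta_{k+1}\ge\exp(-2\alpha_{k+1}\varphi_k\psi_k)\,\theta_k+\alpha_{k+1}\psi_k\R(X_k).
\]
On $\mathcal E_j(n)$, for $k=n-L_j+i$ with $0\le i<L_j$, we have $\psi_k\le\ell_j^{-1/2}$ and $\varphi_k\le(\ell_j^{-1/2}+\gamma^{i+1})/(1-\gamma)$. Therefore
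\[
2\sum_{k=n-L_j}^{n-1}\alpha_{k+1}\varphi_k\psi_k\le\frac{2\alpha_{n-L_j+1}L_j/\ell_j+1}{1-\gamma}.
\]
Finally, at least $L_j/4$ indices $k\in[n-L_j,m-1]$ satisfy $\psi_k\R(X_k)=R_j\ell_j^{-1/2}$.
\end{proof}

\paragraph{Step 3: Choosing the scales and collecting terms}
Put $s=q/2$, $\kappa=1/(2C_s)$ and $\eta=\kappa/16$. By the hypothesis and \eqref{eq:easy}, $\sum_LL^{s-1}\beta(L)=\infty$. In particular $\beta(L)>0$ for all $L$. Call $L$ \emph{regular} if $u(L)\ge\kappa\beta(L)$. In the first inequality of \eqref{eq:sum}, the other values of $L$ contribute at most half of the left side. By \eqref{eq:easy}, the series $\sum L^{s-1}\beta(L)$ therefore still diverges when restricted to regular $L$.

Group the regular $L$ by the integer $i$ for which $\eta^{i+1}<\beta(L)\le\eta^i$. Each group is finite. A group with largest element $L$ contributes at most $L^s\beta(L)/\eta$ to the series. Keep these largest elements for even $i$ or for odd $i$, whichever gives a divergent sum. We obtain regular $L_1<L_2<\cdots$ such that
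\[
\beta(L_{j+1})\le\eta\beta(L_j),\qquad\sum_jv_j=\infty,\quad\text{where }v_j=L_j^{q/2}\beta(L_j).
\]
By \eqref{eq:easy} and \eqref{eq:event}, $\PP_\pi(\mathcal E_j(n))\ge2p_j$ with $p_j=\kappa\beta(L_j)/4$.

In \eqref{eq:feature} take $\ell_j=L_j$. If $r=\infty$, take $R_j=1$. Otherwise take $R_j=L_j^{q/(2r)}V_j^{-1/p}$, where $V_j=v_1+\dots+v_j$. In that case
\[
R_j^r\beta(L_j)=v_j/V_j^{r/p},\qquad R_j^pL_j^{p/2}\beta(L_j)=v_j/V_j .
\]
By the Abel--Dini theorem, the first sequence is summable and the second is not. In both cases, using \eqref{eq:easy}, we have $\R\in\mathrm L_r(\pi)$ and $\sum_jR_j^pL_j^{p/2}p_j=\infty$.

Lemma~\ref{lem:drift} gives $\theta_n\ge x_j:=c\,\alpha R_jL_j^{1/2}$ on $\mathcal E_j(n)$, where $c$ depends only on $\gamma$. Fix $J$. Since $\xi\Q^k\to\pi$ in total variation, for large $n$ we have $\PP_\xi(\theta_n\ge x_j)\ge p_j$ for all $j\le J$. The non-increasing rearrangement of $\theta_n$ is then at least $x_j$ on $(p_{j+1},p_j)$, an interval of length at least $p_j/2$. Hence
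\[
\liminf_{n\to\infty}\E_\xi\theta_n^p\ge\frac12\sum_{j\le J}x_j^pp_j ,
\]
and the right side tends to infinity with $J$. \qed

\medskip
The proof of Lemma~\ref{lem:drift} also gives $\Gamma_{1:L_j}\ge c$ on $\mathcal E_j(L_j)$. So, as soon as one moment of $\tmix$ is infinite, there is a bounded feature for which $\E_\pi|\Gamma_{1:n}|$ does not decay exponentially. Part (b) therefore needs an argument that avoids exponential stability.

\section{Application to Finite-Time Bounds for TD Learning}\label{sec:upper}
We now prove the matching upper bound, for constant or diminishing step sizes.
\begin{assumA}\label{A2}
The sequence $(\alpha_n)$ is non-increasing, and $(n^\omega\alpha_n)$ is non-decreasing for some $\omega\in[0,1)$.
\end{assumA}
This covers constant step sizes and $\alpha_n=C(n+n_0)^{-\omega}$.

\begin{theorem}\label{th:upper}
Assume M\ref{M1} and A\ref{A1}. There is $\alpha_\infty>0$, depending only on $\Q,d,a,\gamma,\lambda,\tau$, with the following property. Assume \eqref{eq:pqr}, A\ref{A2} and $\alpha_1\le\alpha_\infty$. Let $\xi$ be an initial law with $\M=\sup_k\norm{\R(X_k)}_{r,\xi}<\infty$. Then, for all $n\ge1$,
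\[
\norm{\ttheta_n}_{p,\xi}\le C(\norm{\ttheta_0}+\M)\Big\{\mathrm e^{-cn\alpha_n}+\sqrt{\alpha_n\norm{\tmix\wedge n}_{q/2}}+\sqrt{n\alpha_n}\,\norm{\xi\Q^{\lceil n/2\rceil}-\pi}_{\TV}^{1/q}\Big\},
\]
where $c,C$ depend only on $d,a,\gamma,\lambda,\tau,p,r,\omega$.
\end{theorem}

If $\pi(\tmix^{q/2})<\infty$, then \eqref{eq:sum} gives $\sum_kk^{q/2-1}\varrho_k(x)<\infty$ for $\pi$-almost every $x$. For the chain started at such a point, the last term is $o(\sqrt{\alpha_n})$.

Under the drift condition of \citet{source} with Lyapunov function $V$, we have $\tmix\le C\log V$, which has all moments. For bounded features and $|\R|\le CV^{1/\mathsf K}$, Theorem~\ref{th:upper} then covers every starting point and every $2\le p<\mathsf K$. Their error bound requires $p\le\mathsf K/4$, and its step-size threshold depends on $p$.

The proof uses the following property of TD learning, which general LSA does not have. It is proved in Appendix~\ref{app:tech}. Pathwise potential arguments for TD algorithms go back to \citet{schapire}.

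\begin{lemma}\label{lem:path}
Assume A\ref{A1}. Then $y^\top Ay\ge a\norm y^2$ for all $y$. Moreover, there are $\bar\alpha,C>0$, depending only on $\gamma,\lambda,\tau$, such that the following holds for non-increasing step sizes with $\alpha_1\le\bar\alpha$. Along any sequence of states, and for any reals $e_k$, a solution of $y_k=\{\Id-\alpha_k\bar A(Z_k)\}y_{k-1}+\alpha_k\varphi_{k-1}e_k$, $m<k\le n$, satisfies
\[
\norm{y_n}^2\le(1+C\alpha_1)\norm{y_m}^2+C\sum_{k=m+1}^n\alpha_ke_k^2 .
\]
\end{lemma}

\paragraph{Finite-time $\mathrm L_p$ error bound} \emph{[Proof of Theorem~\ref{th:upper}]}\quad
We have $\bar\varepsilon(Z_k)=\varphi_{k-1}\delta_k$, where $\delta_k=\R(X_{k-1})+\{\gamma\psi(X_k)-\psi(X_{k-1})\}^\top\theta^\star$. By M\ref{M1} and truncation, $\norm\R_r\le\M$. Hence $\norm{\theta^\star}\le C\M$, and both $\norm{\delta_k}_{r,\xi}$ and $\norm{\delta_k}_r$ are at most $C\M$.

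Put $\bar a=2/(1-\gamma)$, which bounds $\norm{\bar A}$. Put also $\sigma_0=a/(12\bar a^2)$ and $\rho=(1-a\sigma_0/4)^{1/2}$. By Lemma~\ref{lem:path}, if $\alpha_\infty\le\sigma_0$ is small enough, then for all $m\le m'$,
\begin{equation}\label{eq:path}
\norm{\Gamma_{m+1:m'}}\le1/\rho,\qquad\norm{w_{m+1:m'}}^2\le C\sum_{k=m+1}^{m'}\alpha_k\delta_k^2 .
\end{equation}
By A\ref{A2}, $\sum_{k\le n}\alpha_k\le n\alpha_n/(1-\omega)$. Minkowski's inequality gives, for $m\le n$,
\begin{equation}\label{eq:crude}
\norm{\ttheta_m}_{r,\xi}+\norm{w_{m+1:n}}_{r,\xi}\le C(\norm{\ttheta_0}+\M\sqrt{n\alpha_n}).
\end{equation}

\emph{Blocks.} Put $h=\lceil\sigma_0/\alpha_n\rceil$ and $N=\lfloor n/(2h)\rfloor$. If $N=0$, then $n\alpha_n\le4\sigma_0$ and \eqref{eq:crude} proves the theorem. Assume $N\ge1$, so that $N\asymp n\alpha_n$. Let $n_i=n-ih$, and define blocks $I_i=\{n_i+1,\dots,n_{i-1}\}$ for $1\le i\le N$. They are numbered backwards from $n$. On these blocks $\alpha_n\le\alpha_k\le2\alpha_n$, so $\sigma_i=\sum_{k\in I_i}\alpha_k\in[\sigma_0,4\sigma_0]$.

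Write $\Gamma_{I_i}$ and $w_{I_i}$ for the quantities in \eqref{eq:dec} over $I_i$, and put $\zeta_i=\norm{\sum_{k\in I_i}\alpha_k\{\bar A(Z_k)-A\}}$. Expanding the product gives
\[
\norm{\Gamma_{I_i}}\le\norm{\Id-\sigma_iA}+\zeta_i+\sigma_i^2\bar a^2\le1-a\sigma_i+\tfrac32\sigma_i^2\bar a^2+\zeta_i\le1-a\sigma_0/2+\zeta_i .
\]
Call $I_i$ \emph{bad} if $\zeta_i>a\sigma_0/4$, and \emph{good} otherwise. A good block contributes a factor at most $\rho^2$ to the norm of a product. By \eqref{eq:path}, a whole run of bad blocks contributes at most $1/\rho$. So a product over consecutive blocks, $g$ of which are good, has norm at most $\rho^{g-1}$.

Let $K$ be the largest $k\in\{0,\dots,N\}$ such that at least half of $I_1,\dots,I_k$ are bad. Then
\begin{equation}\label{eq:beyond}
\norm{\Gamma_{n_i+1:n}}\le\rho^{i/2-1}\qquad\text{if $i=0$ or $K<i\le N$}.
\end{equation}

\emph{Moments of $K$.} We work under $\PP_\pi$ until the last step. Put $s=q/2$ and $\T=\norm{\tmix\wedge n}_s$. The covariance inequality \eqref{eq:rio} gives $\E_\pi\zeta_i^2\le Ch^{-1}\sum_{k=0}^h\beta(k-\tau)$, which tends to $0$ as $h\to\infty$. We decrease $\alpha_\infty$ so that $h\ge2\tau$ and each block is bad with probability at most $1/16$. This is the last condition on $\alpha_\infty$.

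Lemma~\ref{lem:mom}, with $(q,\infty)$ in place of $(p,r)$, gives $\norm{\zeta_i}_q\le C\alpha_n\sqrt{h\T}$. So each block is also bad with probability at most $C(\alpha_n\T)^s$.

Put $h'=\lceil h/2\rceil$. Two families of blocks separated by $j$ blocks depend on states at least $jh+1-\tau\ge jh'$ steps apart. By monotonicity and \eqref{eq:sum},
\[
\sum_{j=1}^Nj^{s-1}\beta(jh')\le s(h')^{-s}\sum_{k=1}^nk^{s-1}\beta(k)\le C(\alpha_n\T)^s .
\]
By \eqref{eq:strong}, Lemma~\ref{lem:bad} applies to the indicators of the bad blocks. It gives
\begin{equation}\label{eq:K}
\norm K_s\le C\alpha_n\T .
\end{equation}

\emph{Fluctuation of one block.} For $k\in I_i$ let $S_k=\sum_{j=n_i+1}^k\alpha_j\bar\varepsilon(Z_j)$, and let $S_{n_i}=0$. Summation by parts gives
\[
w_{I_i}=S_{n_{i-1}}-\sum_{k\in I_i}\alpha_k\Gamma_{k+1:n_{i-1}}\bar A(Z_k)S_{k-1}.
\]
By \eqref{eq:path} and Lemma~\ref{lem:mom}, $\norm{w_{I_i}}_p\le C\M\sqrt{\alpha_n\T}$.

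\emph{Summing over blocks.} We have $w_{n_N+1:n}=\sum_{i=1}^N\Gamma_{n_{i-1}+1:n}w_{I_i}$. If $K=0$, then \eqref{eq:beyond} applies to every term. If $K\ge1$, put $K'=(K+1)\wedge N\le2K$. The terms with $i\le K'$ add up to $w_{n_{K'}+1:n}$, which we bound as a whole by \eqref{eq:path}. The other terms are covered by \eqref{eq:beyond}. In both cases,
\[
\norm{w_{n_N+1:n}}\le C\sqrt K\,\bar\delta+C\sum_{i=1}^N\rho^{i/2}\norm{w_{I_i}},\qquad\bar\delta^2=\max_{1\le l\le n}\frac1l\sum_{k=n-l+1}^n\delta_k^2 .
\]
The factor $\sqrt K$, in place of $K$, is the source of the exponent $q/2$. Since $r/2>1$, the maximal ergodic inequality in $\mathrm L_{r/2}$ gives $\norm{\bar\delta}_r\le C\M$. Also, \eqref{eq:path} and \eqref{eq:beyond} give $\norm{\Gamma_{n_N+1:n}}\le C(\rho^{N/2}+\sqrt{K/N})$. By H\"older's inequality and \eqref{eq:K},
\begin{equation}\label{eq:stat}
\norm{w_{n_N+1:n}}_p\le C\M\sqrt{\alpha_n\T},\qquad\norm{\Gamma_{n_N+1:n}}_q\le C\big(\rho^{N/2}+\sqrt{\alpha_n\T/N}\big).
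\end{equation}

\emph{The initial law.} Both variables in \eqref{eq:stat} are measurable with respect to $\mathcal G=\sigma(X_k:k\ge n_N+1-\tau)$. On $\mathcal G$, the measure $(\PP_\xi-\PP_\pi)^+$ is dominated by $\PP_\xi$ and has mass at most $\epsilon=\norm{\xi\Q^{\lceil n/2\rceil}-\pi}_{\TV}$. By H\"older's inequality, a $\mathcal G$-measurable $Y$ satisfies $\norm Y_{p,\xi}\le\norm Y_p+\epsilon^{1/q}\norm Y_{r,\xi}$. The same holds with $(q,\infty)$ in place of $(p,r)$. Combining this with \eqref{eq:dec}, \eqref{eq:path}, \eqref{eq:crude} and \eqref{eq:stat} gives
\begin{align*}
\norm{\ttheta_n}_{p,\xi}&\le\norm{\Gamma_{n_N+1:n}}_{q,\xi}\norm{\ttheta_{n_N}}_{r,\xi}+\norm{w_{n_N+1:n}}_{p,\xi}\\
&\le C(\norm{\ttheta_0}+\M)\big\{\sqrt N\rho^{N/2}+\sqrt{\alpha_n\T}+\sqrt N\epsilon^{1/q}\big\}.
\end{align*}
Since $N\asymp n\alpha_n$, the theorem follows. \qed

\subsection{Polynomially Mixing Chains}
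We now take bounded rewards and a stationary chain. The proofs for this subsection are in Appendix~\ref{app:rest}.
\begin{assumM}\label{M2}
There is $\nu>0$ such that $\pi(\tmix>L)\asymp L^{-\nu}$ for $L\ge1$.
\end{assumM}

\begin{theorem}\label{th:rate}
Assume M\ref{M1} and M\ref{M2}, and let $\omega\in[0,1)$. There is a feature $\psi:\X\to(0,1]$ such that the following holds as $n\to\infty$, for $\R\equiv1$, $\theta_0\ge0$ and $\alpha_n=\alpha_1n^{-\omega}$ with $\alpha_1$ small enough:
\begin{align*}
\E_\pi|\ttheta_n|^p&\asymp n^{(1-\omega)p/2-\nu}&&\text{for every $p\ge2$ with $p>2\nu$},\\
\E_\pi\Big|\frac1n\sum_{k=1}^n\ttheta_k\Big|^p&\ge c\,n^{(1-\omega)p/2-\nu}&&\text{for every $p\ge2$}.
\end{align*}
\end{theorem}
By Theorem~\ref{th:upper}, the first rate is the worst case over bounded features and rewards. So, for $p>2\nu$, convergence in $\mathrm L_p$ holds for all of them if and only if $\omega>1-2\nu/p$.

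The second bound shows that averaging needs more mixing than the last iterate. For $1<\nu<2-\omega$, the last iterate has mean square error $\mathcal O(\alpha_n)$, and sample means of bounded functions have mean square error $\mathcal O(1/n)$. Yet averaged TD learning can fail to reach $\mathcal O(1/n)$.

\paragraph{Refining the error bound} Following \citet{source}, split the fluctuation for a constant step size as
\[
w_{1:n}=J_n^{(0)}+H_n^{(0)},\qquad J_n^{(0)}=\alpha\sum_{k=1}^n(\Id-\alpha A)^{n-k}\bar\varepsilon(Z_k).
\]
\begin{theorem}\label{th:rem}
Assume M\ref{M1}. The following bounds hold for all small enough $\alpha$, with $c,C$ independent of $\alpha$.
\begin{enumerate}
\item[(a)] If $\pi(\tmix^p)<\infty$, A\ref{A1} holds and $\R$ is bounded, then $\limsup_n\norm{H_n^{(0)}}_p\le C\alpha\log(1/\alpha)$.
\item[(b)] Under M\ref{M2}, there is a feature $\psi:\X\to(0,1]$, independent of $\alpha$, such that for $\R\equiv1$ we have $\liminf_n\norm{H_n^{(0)}}_p\ge c\{\alpha/\log(1/\alpha)\}^{\nu/p}$.
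\end{enumerate}
\end{theorem}
So the remainder is of order $\alpha$ up to a logarithm when $\nu>p$, and it can be polynomially larger when $\nu<p$.

\paragraph{Conclusions} For TD learning with bounded features and rewards, the three main conclusions of \citet{source} need different amounts of mixing. No polynomial rate guarantees exponential stability. The first-order expansion has critical exponent $p$. The $\mathrm L_p$ error bound holds exactly when the mixing time has a moment of order $p/2$. Our upper bounds do not cover untruncated traces or step sizes of order $1/n$, and we have not proved an upper bound matching the one for averaged iterates.

\appendix
\section{Technical Lemmas for Theorem~\ref{th:upper}}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:path}}
For $v=(v_0,\dots,v_\tau)$ define
\[
F(v)=(v_{\tau-1}-\gamma v_\tau)\sum_{s=0}^{\tau-1}(\lambda\gamma)^sv_{\tau-1-s}.
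\]
Then $y^\top\bar A(Z_k)y=F(v)$ when $v_i=\psi(X_{k-\tau+i})^\top y$. Call two quadratic forms equivalent if they differ by $\Phi(v_1,\dots,v_\tau)-\Phi(v_0,\dots,v_{\tau-1})$ for some quadratic form $\Phi$. Monomials $v_iv_j$ with the same value of $|i-j|$ are equivalent.

Put $c_s=\gamma(1-\lambda)(\lambda\gamma)^{s-1}$ for $1\le s<\tau$, and $c_\tau=\gamma(\lambda\gamma)^{\tau-1}$. These numbers are non-negative and their sum is at most $\gamma$. The form $F$ is equivalent to $v_\tau^2-\sum_sc_sv_{\tau-s}v_\tau$, and hence to
\[
\frac{1-\sum_sc_s}{\tau+1}\norm v^2+\frac12\sum_sc_s(v_\tau-v_{\tau-s})^2 .
\]
So there is a quadratic form $\Phi$, depending only on $\gamma,\lambda,\tau$, such that
\begin{equation}\label{eq:cob}
F(v)\ge\frac{1-\gamma}{\tau+1}\norm v^2+\Phi(v_1,\dots,v_\tau)-\Phi(v_0,\dots,v_{\tau-1}).
\end{equation}
Taking stationary expectations gives $y^\top Ay\ge a\norm y^2$.

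Let $\Phi_k(y)=\Phi(\psi(X_{k-\tau+1})^\top y,\dots,\psi(X_k)^\top y)$, so that $|\Phi_k(y)|\le C_0\norm y^2$. Take $v_i=\psi(X_{k-\tau+i})^\top y_{k-1}$ and assume $\alpha_1\le1$. The increment
\[
y_k-y_{k-1}=\alpha_k\varphi_{k-1}(e_k-v_{\tau-1}+\gamma v_\tau)
\]
has norm at most $C\alpha_k(\norm v+|e_k|)$. Therefore
\begin{align*}
\norm{y_k}^2-\norm{y_{k-1}}^2&\le-2\alpha_kF(v)+C\alpha_k|e_k|\norm v+C\alpha_k^2(\norm v^2+e_k^2),\\
|\Phi_k(y_k)-\Phi_k(y_{k-1})|&\le C\alpha_k(\norm v^2+e_k^2).
\end{align*}
The error terms involve $\norm v$ and not $\norm{y_{k-1}}$. For small $\bar\alpha$, Young's inequality lets the first term of \eqref{eq:cob} absorb their dependence on $v$. This gives
\[
\norm{y_k}^2+2\alpha_k\Phi_k(y_k)\le\norm{y_{k-1}}^2+2\alpha_k\Phi_{k-1}(y_{k-1})+C\alpha_ke_k^2 .
\]
Assume also $4C_0\bar\alpha\le1$, and put $U_k=\norm{y_k}^2+2\alpha_{k+1}\Phi_k(y_k)$. The left side above is at least $\norm{y_k}^2/2$, so
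\[
U_k\le\{1+4C_0(\alpha_k-\alpha_{k+1})\}(U_{k-1}+C\alpha_ke_k^2).
\]
The product of the factors in braces is at most $\mathrm e^{4C_0\alpha_1}$. Since $|U_k-\norm{y_k}^2|\le2C_0\alpha_1\norm{y_k}^2$, the lemma follows. \qed

\subsection{A moment inequality for the stationary chain}
Let $E\in\sigma(X_j:j\le i)$ and $F\in\sigma(X_j:j\ge i+k)$, with $k\ge1$. Put $f(x)=\PP_\pi(F\mid X_{i+k}=x)$. The Markov property gives
\begin{equation}\label{eq:strong}
|\PP_\pi(E\cap F)-\PP_\pi(E)\PP_\pi(F)|=\big|\E_\pi[(\mathbf 1_E-\tfrac12)\{\Q^kf(X_i)-\pi(f)\}]\big|\le\beta(k)/2 .
\end{equation}
Write $Y^*$ for the non-increasing rearrangement of $|Y|$ on $(0,1)$. If $Y$ and $Y'$ are measurable with respect to these two $\sigma$-fields, the covariance inequality of \citet[Theorem~1.1]{rio} gives
\begin{equation}\label{eq:rio}
|\mathrm{Cov}(Y,Y')|\le2\int_0^{\beta(k)}Y^*(t)\,(Y')^*(t)\,\mathrm dt .
\end{equation}
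This remains true for $k\le0$, where $\beta(k)=1$. We also use the following bound for $s\ge1$ and $b_j\in[0,1]$, obtained by telescoping the $s$-th powers of the partial sums:
\begin{equation}\label{eq:tele}
\Big(\sum_{j=1}^Nb_j\Big)^s\le s\sum_{j=1}^Nj^{s-1}b_j .
\end{equation}
The next lemma is a version of the inequalities of \citet{rio} and \citet{dedecker}, and the proof follows their method.

\begin{lemma}\label{lem:mom}
Assume M\ref{M1} and \eqref{eq:pqr}. Let $f$ be real-valued with $\E_\pi f(Z_1)=0$ and $\norm f_r:=\norm{f(Z_1)}_r<\infty$. For deterministic weights $|c_k|\le1$,
\[
\Big\Vert\sum_{k=1}^hc_kf(Z_k)\Big\Vert_p\le C\norm f_r\sqrt{h\norm{\tmix\wedge h}_{q/2}},
\]
where $C$ depends only on $p,r,\tau$.
\end{lemma}
For vector or matrix functions, we apply the lemma entry by entry.
\begin{proof}
Let $S_j$ be the partial sums, $M=\max_{j\le h}\norm{S_j}_p$ and $\phi(x)=|x|^p$. Put $D_i=\phi'(S_i)-\phi'(S_{i-1})$. Convexity gives $\phi(S_k)-\phi(S_{k-1})\le c_kf(Z_k)\sum_{i\le k}D_i$. Summing over $k$ and using \eqref{eq:rio},
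\[
M^p\le\sum_{i\le k\le h}|\mathrm{Cov}(D_i,f(Z_k))|\le2\sum_{i\le h}\int_0^1\mathcal N(t)\,D_i^*(t)\,f(Z_1)^*(t)\,\mathrm dt,
\]
where $\mathcal N(t)=\tau+1+\#\{1\le k\le h:\beta(k)>t\}$. By \eqref{eq:tele} and \eqref{eq:sum}, the norm of $\mathcal N$ in $\mathrm L_{q/2}(0,1)$ is at most $C\norm{\tmix\wedge h}_{q/2}$.

Define $r'$ by $1/r'=1-2/q-1/r=(p-2)/p+1/r$. We have $|D_i|\le p(p-1)|f(Z_i)|(|S_i|\vee|S_{i-1}|)^{p-2}$, so $\norm{D_i}_{r'}\le C\norm f_rM^{p-2}$. H\"older's inequality now gives $M^p\le Ch\norm{\tmix\wedge h}_{q/2}\norm f_r^2M^{p-2}$.
\end{proof}

\subsection{The last window with many bad blocks}
\begin{lemma}\label{lem:bad}
Let $s\ge1$ and $x>0$. Let $\chi_1,\dots,\chi_N$ be $\{0,1\}$-valued with $\E\chi_i\le\min(1/16,x^s)$. Let $1\ge b_1\ge b_2\ge\dots\ge0$ satisfy $\sum_{j\le N}j^{s-1}b_j\le x^s$. Suppose that, for all $i,j\ge1$,
\[
|\PP(E\cap F)-\PP(E)\PP(F)|\le b_j\quad\text{for }E\in\sigma(\chi_l:l\le i),\ F\in\sigma(\chi_l:l>i+j).
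\]
Then $K=\max\{0\le k\le N:\chi_1+\dots+\chi_k\ge k/2\}$ satisfies $\E K^s\le Cx^s$, where $C$ depends only on $s$.
\end{lemma}
\begin{proof}
Put $\chi_i=0$ for $i>N$, $m=\lceil s\rceil+1$ and $M=16m$. A union bound gives $\PP(1\le K\le M)\le Mx^s$.

Let $\ell\in\{2,4,8,\dots\}$ satisfy $M\ell/2<N$. Divide the first $M\ell$ indices into $M$ consecutive groups of length $\ell$. Call a group \emph{heavy} if its sum is at least $\ell/8$. The sum over a group has mean at most $\ell/16$. We have $\E\chi_i\le x$, and $\sum_{j\le N}b_j\le2x$ by \eqref{eq:tele}. So the variance of this sum is at most $3\ell x+2\ell\sum_{j\le N}b_j\le7\ell x$. By Chebyshev's inequality, a group is heavy with probability at most $\min(1,Cx/\ell)$.

If $M\ell/2<K\le M\ell$, then the first $M\ell$ variables sum to at least $M\ell/4$. So at least $M/8=2m$ groups are heavy, and $m$ of these are pairwise non-adjacent. Apply the mixing hypothesis $m-1$ times, and sum over the choices of these groups. This gives
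\[
\PP(M\ell/2<K\le M\ell)\le2^M\{\min(1,Cx/\ell)^m+mb_\ell\}.
\]
Multiply by $(M\ell)^s$ and sum over $\ell$. The first terms contribute at most $Cx^s$, because $m>s$. By monotonicity, the second terms contribute at most $C\sum_{j\le N}j^{s-1}b_j\le Cx^s$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:unb} and Theorems~\ref{th:rate} and~\ref{th:rem}}\label{app:rest}

\subsection{Proof of Proposition~\ref{prop:unb}}
By \eqref{eq:easy} and \eqref{eq:sum}, $\sum_LL^{s-1}u(L)=\infty$. Hence $u(L)\ge L^{-s-1}$ for infinitely many $L$. Choose such values $\tau<L_1<L_2<\cdots$ with $L_j\pi(\D_{L_{j+1}})\le u(L_j)/2$. Put $\psi=g(L_j)$ on $\D_{L_j}\setminus\D_{L_{j+1}}$, and $\psi=1$ outside $\D_{L_1}$.

With probability at least $u(L_j)/2$, the first $L_j$ states all lie in $\D_{L_j}\setminus\D_{L_{j+1}}$. On this event, $\bar A(Z_k)\ge(1-\gamma)g(L_j)^2$ for $1\le k\le L_j-\tau$. For large $j$ this gives $|1-\alpha\bar A(Z_k)|\ge2$. Therefore $\E_\pi|\theta_{L_j-\tau}|^p\ge2^{p(L_j-\tau)}L_j^{-s-1}/2\to\infty$. \qed

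\subsection{Proof of Theorem~\ref{th:rate}}
We first show that $u(L)\ge cL^{-\nu}$. Choose $j$ such that $M=2j+1$ satisfies $M^\nu2^{-j}\le1/2$. By \eqref{eq:trap}, \eqref{eq:easy} and M\ref{M2}, the numbers $z_i=M^{i\nu}\beta(M^i)$ satisfy $z_{i+1}\le z_i/2+C$, so they are bounded. With monotonicity and \eqref{eq:easy}, this gives $\beta(L)\asymp L^{-\nu}$. Now \eqref{eq:trap} gives
\[
4u(L)\ge\{c(2j+1)^{-\nu}-C2^{-j}\}L^{-\nu}\qquad\text{for every }j,
\]
and the bracket is positive for large $j$.

Take $L_j=B^j$ for a large enough integer $B$. By \eqref{eq:event} and M\ref{M2},
\begin{equation}\label{eq:poly}
\PP_\pi(\mathcal E_j(n))\ge cL_j^{-\nu}\qquad\text{for all }j\ge1,\ n\ge L_j .
\end{equation}
In \eqref{eq:feature} take $\ell_j=L_j^{1-\omega}$ and $R_j=1$. For large $n$, choose $j$ with $L_j\le n/2<L_{j+1}$. Then $L_j\asymp n$ and $\alpha_{n-L_j+1}L_j/\ell_j\le\alpha_1$.

By Lemma~\ref{lem:drift}, on $\mathcal E_j(n)$ we have $\theta_m\ge cn^{(1-\omega)/2}$ for $n-L_j/4\le m\le n$. All other iterates are non-negative. So, for large $n$, both $\ttheta_n$ and $n^{-1}\sum_{k\le n}\ttheta_k$ are at least $cn^{(1-\omega)/2}$ on this event. Together with \eqref{eq:poly}, this proves both lower bounds.

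For $p>2\nu$, M\ref{M2} gives $\pi((\tmix\wedge n)^{p/2})\le Cn^{p/2-\nu}$. The upper bound follows from Theorem~\ref{th:upper} with $r=\infty$. \qed

\subsection{Proof of Theorem~\ref{th:rem}}
\emph{(a)} Write $w_k=w_{1:k}$, $G=\Id-\alpha A$ and $\tilde A=\bar A-A$. For small $\alpha$ we have $\norm G\le1-a\alpha/2$. Let $h$ be the power of two in $(1/(2\alpha),1/\alpha]$. Subtracting the recursions for $w_k$ and $J_k^{(0)}$ gives
\begin{equation}\label{eq:H}
H^{(0)}_{m+h}=G^hH_m^{(0)}-\alpha\sum_{k=m+1}^{m+h}G^{m+h-k}\tilde A(Z_k)w_{k-1}.
\end{equation}
Apply Theorem~\ref{th:upper} with $\theta_0=\theta^\star$ and with $(2p,\infty)$ in place of $(p,r)$. For large $m$, it gives $\norm{w_k}_{2p}\le C\sqrt\alpha$ for all $k\ge m$.

For $m\le i<j\le m+h$, put $\Xi_{i,j}=\sum_{k=i+1}^jG^{m+h-k}\tilde A(Z_k)$. We have $w_j-w_i=\alpha\sum_{k=i+1}^j\{\bar\varepsilon(Z_k)-\bar A(Z_k)w_{k-1}\}$ and $\alpha(j-i)\le1$. Lemma~\ref{lem:mom} therefore gives
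\[
\norm{\Xi_{i,j}}_{2p}\le C\sqrt{j-i},\qquad\norm{w_j-w_i}_{2p}\le C\alpha\sqrt{j-i}.
\]
We now use dyadic Riemann sums, as in the construction of Young integrals. Let $\Sigma_l=\sum\Xi_{i,j}w_i$, where $(i,j]$ runs over the partition of $(m,m+h]$ into intervals of length $2^l$. The sum in \eqref{eq:H} is $\Sigma_0$. By the Cauchy--Schwarz inequality, the coarsest sum has $\mathrm L_p$ norm at most $C\sqrt{h\alpha}\le C$.

The difference $\Sigma_l-\Sigma_{l+1}$ consists of $h/2^{l+1}$ terms of the form $\Xi_{j,j+2^l}(w_j-w_{j-2^l})$. Each has $\mathrm L_p$ norm at most $C\alpha2^l$, so $\norm{\Sigma_l-\Sigma_{l+1}}_p\le C$. Hence $\norm{\Sigma_0}_p\le C\log(1/\alpha)$. For all large $m$, \eqref{eq:H} gives
\[
\norm{H^{(0)}_{m+h}}_p\le\mathrm e^{-a/4}\norm{H_m^{(0)}}_p+C\alpha\log(1/\alpha),
\]
which proves (a).

\emph{(b)} Keep $L_j=B^j$ as in \eqref{eq:poly}, and take $\ell_j=j$ and $R_j=1$. Since $H_n^{(0)}$ does not depend on $\theta_0$, we may take $\theta_0=0$. Let $j$ be the largest index with $\alpha L_j\le j$. Then $\alpha L_j\ge j/B$ and $j\asymp\log(1/\alpha)$.

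By Lemma~\ref{lem:drift}, $\theta_n\ge c\sqrt j$ on $\mathcal E_j(n)$. By \eqref{eq:poly}, this event has probability at least $c\{\alpha/\log(1/\alpha)\}^\nu$. Now
\[
H_n^{(0)}=\theta_n-\theta^\star+\Gamma_{1:n}\theta^\star-J_n^{(0)}.
\]
The last three terms are bounded uniformly in $n$ and small $\alpha$, by Lemma~\ref{lem:path} and the bound $|J_n^{(0)}|\le\sup|\bar\varepsilon|/A$. So $H_n^{(0)}\ge1$ on $\mathcal E_j(n)$ when $\alpha$ is small, which proves (b). \qed

\end{document}
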